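# Uncomputable bounds and testable implications in triangular models with two continuous treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies a triangular model in which two finite-valued instruments each act on their own continuous treatment and the three unobservables are independent. The first result describes an identified set. Suppose that the treatments are uniform, the outcome is standard normal, and all observed variables are independent. Then the identified set for the variances of unit-level factorial effects equals, up to closure, the set of bipartite quantum correlations, although every variable in the model is classical.

The main result combines this equality with the theorem MIP\* = RE. When the supports of the instruments are part of the input, no algorithm approximates the sharp upper bound on a $[0,1]$-valued weighted sum of these variances to within any fixed error below $1/2$. Versions hold for binary outcomes and, in an enlarged model, for an average treatment effect. If one finite-valued measurement of the unobservables is added, no algorithm computes the total variation distance from a given law to the model to within any fixed error below $1/100$. Every computable list of valid polynomial inequalities for that model is satisfied by some law at distance at least $1/50$ from it.

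## 1 Introduction

A researcher who writes down a causal model with unobserved heterogeneity wants to know (i) which restrictions the model places on the data, and (ii) the sharp bounds that the data place on a causal quantity. When all observed variables have finite support, both questions can in principle be answered by a computer, for every causal graph.

Gunsilius (2018) took up both questions for a continuous treatment. He proved the conjecture of Pearl (1995) that the instrumental variable model then has no testable implications. He also proposed to compute bounds from an infinite-dimensional program on response paths, approximated on dyadic grids. A natural goal of this line of work is a general procedure that takes any model with continuous variables and returns its testable implications and sharp bounds to a prescribed accuracy.

We show that no such procedure exists. The obstruction appears in small fixed graphs with two continuous treatments. It involves no sampling error, and the loss of accuracy is an absolute constant.

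The argument starts from the device in Gunsilius's proof: an instrument can rearrange the treatments of individual units by a measure-preserving map. Such a map acts as an isometry on square-integrable functions of the treatment. With two treatments, the outcome function is a vector in a tensor product of two such function spaces, and each instrument acts on its own factor. This is the mathematical structure of a two-party quantum experiment. We prove that the correspondence is exact up to closure, so the quantum value of every two-player game is a sharp causal bound. Ji, Natarajan, Vidick, Wright & Yuen (2020) proved that these values cannot be approximated by any algorithm.

Section 2 gives the setting and reviews related work. Section 3 characterizes the identified set. Section 4 contains the impossibility results for bounds and for tests. Section 5 draws the consequences for discretization, and Section 6 concludes. Proofs are in the appendix. A running example, whose parts end with △, illustrates the smallest interesting case.

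## 2 Formal setting and relation to the literature

The model is

$$
X=g(Z,U),\qquad X'=g'(Z',U'),\qquad Y=h(X,X',V). \tag{1}
$$

**Assumption 1.** *The instruments $Z,Z'$ take values in finite sets $\mathcal Z,\mathcal Z'$, and the treatments $X,X'$ take values in $[0,1]$. The functions $g,g',h$ are measurable. The pair $T=(Z,Z')$ and the unobservables $U,U',V$ are mutually independent.*

The unobservables may take values in arbitrary measurable spaces. A *structure* is a choice of the three functions and of the laws of the unobservables. It defines potential treatments and outcomes

$$
X_z=g(z,U),\qquad X'_{z'}=g'(z',U'),\qquad Y_t=h(X_z,X'_{z'},V)
$$

for $t=(z,z')\in\mathcal T:=\mathcal Z\times\mathcal Z'$.

The law of each $Y_t$ is identified when $t$ has positive probability. Their joint law is not. It governs quantities such as the variance of unit-level effects and the share of units whose outcome changes. The *identified set* of a quantity consists of its values over all structures that generate the observed law. Its supremum is the *sharp upper bound*.

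Two observed laws play the leading role. Under $P_N$, the five observed variables are independent, $Z,Z',X,X'$ are uniform, and $Y$ is standard normal. The law $P_B$ is the same, except that $Y$ is uniform on $\{-1,1\}$. A structure generates $P_N$ exactly when all potential treatments are uniform and $h(x,x',V)$ is standard normal for almost every $(x,x')$. The analogous statement holds for $P_B$. Under these laws the instruments may move individual treatments, but they leave the treatment distributions unchanged. Proposition 1 allows relevant instruments.

For finite supports, Balke & Pearl (1997) obtained sharp instrumental variable bounds by linear programming. Zhang, Tian & Bareinboim (2022) and Duarte et al. (2024) treat general graphs by polynomial programming. Compatibility with a graph is then a finite algebraic problem (Rosset, Gisin & Wolfe 2018), and the inflation hierarchy eventually refutes every incompatible law (Navascués & Wolfe 2020). The limitations found in this setting concern cost, as in the exponential lower bounds of Boushehrian et al. (2026).

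For continuous variables, Gunsilius (2020, 2021) developed the two parts of his 2018 paper. Further methods are due to Kilbertus, Kusner & Silva (2020), Padh et al. (2023), and Costa & Gunsilius (2026). Tan, Blanchet & Syrgkanis (2024) prove consistency for general graphs under Lipschitz restrictions. Our results do not contradict these. In particular, Gunsilius's program allows arbitrary dependence between the unobservables, whereas Assumption 1 makes them independent.

The usual link between causal bounds and quantum theory identifies classical response types with *classical* strategies in a Bell experiment; see Polson, Sokolov & Zantedeschi (2026). Quantum correlations enter when the confounder is itself a quantum system (Chaves et al. 2018). Here they arise from ordinary random variables.

The closest undecidability result known to us is that of Li (2023), which concerns exact implications between conditional independences. Our problems have a given observed law and tolerate a constant error. Bowen, Chapman, Lubotzky & Vidick (2024) earlier carried the methods of MIP\* = RE into classical probability, in their work on the Aldous–Lyons conjecture.

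We import the deep complexity theory. The contribution is the equality of sets in Section 3 and the reductions built on it. The proofs also borrow five standard devices:

- the operator representation of measure-preserving maps (Koopman 1931);
- Gaussian realizations of orthogonal maps (as in Connes & Weiss 1980);
- real simulation of complex strategies (McKague, Mosca & Gisin 2009);
- sign rounding with constant $2/\pi$ (as in Nesterov 1998);
- randomly permuted tables from secure computation (as in Feige, Kilian & Naor 1994).

## 3 First result: The identified set for second moments

Let $\Sigma=(E[Y_tY_{\tilde t}])_{t,\tilde t\in\mathcal T}$. Call a real matrix $J$ an *isometry* if $J^\top J=I$. Inner products and norms of matrices are those of Frobenius.

**Definition 1.** *$\mathcal G$ is the set of Gram matrices $(\langle\Phi_t,\Phi_{\tilde t}\rangle)_{t,\tilde t}$ of families*

$$
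\Phi_{(z,z')}=J_z\,\Psi\,L_{z'}^\top .
$$

*Here $\Psi$ is a real matrix of norm one, the $J_z$ are isometries of a common size, and so are the $L_{z'}$. All dimensions are finite but otherwise unrestricted.*

**Theorem 1 (Identified set).** *Under Assumption 1, the closure of the identified set of $\Sigma$ at $P_N$ is $\overline{\mathcal G}$. This remains true if $h$ is required to be infinitely differentiable in $(x,x')$.*

The matrix $\Psi$ represents the outcome function, and the isometries represent the first stages. For the converse direction, a continuous treatment can encode a Gaussian vector of any dimension, and the instrument can rotate that vector without changing its law.

Both treatments are needed for Theorem 1 to restrict anything. If $\mathcal Z'$ is a single point, taking $\Psi=L=1$ and unit vectors $J_z$ gives every correlation matrix.

The independence assumption matters too. Number the instrument values and let $X_z=U+z/|\mathcal Z|$ modulo one, with $U$ uniform, and similarly for $X'$. This is a Condorcet cycle in the sense of Gunsilius (2018). If $V$ could contain $U$ and $U'$, then $h$ could recover $t$ and report coordinate $t$ of any independent Gaussian vector with standard normal coordinates.

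We now give the instruments a factorial form. Let $\mathcal Z=\mathcal Z'=\mathcal Q\times\{-1,1\}^m$. An instrument value selects a variant in the finite set $\mathcal Q$ and sets $m$ binary factors. For $a\subset\{1,\dots,m\}$, write $\chi_a(s)=\prod_{i\in a}s_i$.

Each pair of variants $(q,r)$ defines a block of potential outcomes. Up to normalization, its unit-level factorial effects (Dasgupta, Pillai & Rubin 2015) are

$$
\tau^{qr}_{ab}=4^{-m}\sum_{s,s'}\chi_a(s)\chi_b(s')\,Y_{(q,s),(r,s')}.
$$

Put $p(a,b\mid q,r)=E[(\tau^{qr}_{ab})^2]$. At $P_N$ and $P_B$ these numbers are the variances of the effects, and they sum to one within each block.

**Definition 2.** *A quantum correlation is an array of the form*

$$
p(a,b\mid q,r)=\langle\psi,(E^q_a\otimes F^r_b)\psi\rangle .
$$

*Here $\psi$ is a unit vector in $\mathbb C^d\otimes\mathbb C^{d'}$ for some finite $d,d'$. The matrices $E^q_a,F^r_b$ are positive semidefinite, with $\sum_aE^q_a=I$ and $\sum_bF^r_b=I$.*

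A *query* $G$ consists of $\mathcal Q$, $m$, a rational probability distribution $\mu$ on $\mathcal Q^2$, and a set $\mathcal S_{qr}$ of selected pairs $(a,b)$ for each block. Its target is the average share of variance due to the selected effects:

$$
\theta=\sum_{q,r}\mu(q,r)\sum_{(a,b)\in\mathcal S_{qr}}p(a,b\mid q,r). \tag{2}
$$

Write $\bar\theta_N(G)$ and $\bar\theta_B(G)$ for the sharp upper bounds at $P_N$ and $P_B$. Both lie in $[0,1]$.

A query is also a two-player game. The players receive questions $(q,r)\sim\mu$ and win if their answers $(a,b)$ lie in $\mathcal S_{qr}$. The *quantum value* $\operatorname{val}(G)$ is the supremum of (2) over quantum correlations. Every finite game with rational question probabilities takes this form after adding unused questions and losing answers.

**Theorem 2 (Sharp bounds are quantum values).** *Under Assumption 1, the closure of the identified set of $p$ at $P_N$ is the closure of the set of quantum correlations. In particular, $\bar\theta_N(G)=\operatorname{val}(G)$ for every query $G$.*

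**Running example (1).** One program encourages training hours $X$, and another encourages borrowing $X'$. Each has two variants and one on/off factor, so $\mathcal Q=\{0,1\}$ and $m=1$. In each of the four blocks, a firm's $2\times2$ table of potential profits splits into a level, two main effects, and an interaction.

Give the blocks equal weight. Select the two main effects in block $(1,1)$, and the level and interaction in the other blocks. This is the Clauser–Horne–Shimony–Holt game. By Theorem 2 and Tsirelson (1980), the sharp bounds on $\theta$ at $P_N$ are

$$
\frac{2-\sqrt2}{4}\approx0.146\qquad\text{and}\qquad\frac{2+\sqrt2}{4}\approx0.854. \qquad\triangle
$$

## 4 Main result: Bounds and tests cannot be computed

### 4.1 Outline of the problem

An algorithm for bounds receives a query and should return the sharp bound to a stated accuracy. The graph is fixed and the observed law is known exactly. Only the finite supports of the instruments and the target vary. We place no limit on running time.

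The following is the one deep result that we use.

**Fact 1.** *Fix a rational $\gamma\in(0,1)$. There is a computable map from Turing machines $M$ to games $G_M$ such that $\operatorname{val}(G_M)=1$ if $M$ halts on the empty input, and $\operatorname{val}(G_M)\le\gamma$ otherwise.*

For $\gamma=1/2$ this is the main theorem of Ji et al. (2020). The general case follows by parallel repetition. Yuen (2016) shows that the $n$-fold repetition of a game of value at most $1/2$ has value at most $C\ell n^{-1/4}\log n$ for $n\ge2$, where $C$ is an absolute constant and $\ell$ is the bit length of the answers. Repetition preserves value one.

### 4.2 The formal result for bounds

**Theorem 3 (Uncomputability of sharp bounds).** *Let Assumption 1 hold. If $M$ halts, then $\bar\theta_N(G_M)=1$ and $\bar\theta_B(G_M)\ge2/\pi$. Otherwise both are at most $\gamma$. Consequently:*

*(a) For $c<1/2$, no algorithm computes $\bar\theta_N(G)$ to within $c$ for all queries $G$. The same holds for $\bar\theta_B(G)$ with $c<1/\pi$.*

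*(b) Suppose that an algorithm, given $G$, prints a sequence of rational numbers that are all valid upper bounds on $\bar\theta_N(G)$. For every $\gamma>0$ there is a query with $\bar\theta_N(G)\le\gamma$ on which it never prints a number below $1$.*

The constant $1/2$ is optimal, since the constant guess $1/2$ attains it. Part (b) says that every valid bounding procedure is uninformative on some query whose sharp bound is nearly zero. By Theorem 1, the statements about $\bar\theta_N$ also hold when $h$ is assumed smooth, with no known bound on its derivatives.

The gap survives perturbation of the data.

**Proposition 1 (Stability).** *Let $P$ be generated under Assumption 1, with $Y\in\{-1,1\}$ and with every instrument pair having positive probability. Suppose that the laws of $X$ given $Z=z$ and of $X'$ given $Z'=z'$ are all within $\eta$ of uniform in total variation. Suppose also that $|P(Y=1\mid X,X')-1/2|\le\eta$. Then the sharp upper bound $\bar\theta_P$ at $P$ satisfies*

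$$
\big|\bar\theta_P(G)^{1/2}-\bar\theta_B(G)^{1/2}\big|\le2\sqrt{3\eta}.
$$

Take $\eta=1/100$ and $\gamma=10^{-4}$. For every such $P$, the bound $\bar\theta_P(G_M)$ exceeds $0.20$ if $M$ halts and is below $0.13$ otherwise. These laws include ones with relevant instruments and smooth positive densities.

The target (2) involves several potential outcomes of the same unit. An endogenous binary treatment $D$ turns it into an ordinary average effect. Add to (1) the equations

$$
D=d(U''),\qquad T=f(C,D),\qquad W=k(C,U,U',U'',V), \tag{3}
$$

where $C,U,U',U'',V$ are mutually independent. The variables $C$ and $W$ are observed and take finitely many values, those of $W$ being integers. The average treatment effect of $D$ on the product $WY$ is $E[W(Y_{f(C,1)}-Y_{f(C,0)})]$.

Call an observed law *elementary* if $(X,X')$ is uniform on the square and independent of the remaining variables, and these have finite supports and rational probabilities.

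**Corollary 1 (Average treatment effects).** *For $c<1/(2\pi)$, no algorithm computes the sharp upper bound on this average effect to within $c$ for all elementary laws generated by (1) and (3).*

The range of $W$ is part of the input and grows with the instance.

### 4.3 The formal result for testability

Return to model (1), with $Y\in\{-1,1\}$, and add one finite-valued measurement of the unobservables:

$$
W=k(U,U',V). \tag{4}
$$

Let $\mathcal M$ be the set of observed laws generated by (1) and (4) under Assumption 1. For a probability vector $\pi$ on the values of $(Z,Z',Y,W)$, let $P_\pi$ be the law that adjoins two independent uniform treatments. Define

$$
\delta(\pi)=\inf_{P\in\mathcal M}\operatorname{TV}(P,P_\pi).
$$

Call a polynomial inequality $f(\pi)\ge0$ *valid* if it holds whenever $P_\pi\in\mathcal M$.

**Theorem 4 (Uncomputability of testable implications).** *Let the finite supports of $Z,Z',W$ be part of the input.*

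*(a) For $c<1/100$, no algorithm computes $\delta(\pi)$ to within $c$ for all strictly positive rational $\pi$.*

*(b) Suppose that an algorithm, given the supports, prints a possibly infinite list of valid polynomial inequalities with rational coefficients. Then for some supports there is a probability vector $\pi$, not necessarily rational, that satisfies the whole list and has $\delta(\pi)\ge1/50$.*

The completeness of inflation for categorical variables therefore has no counterpart for this six-variable model, even if small violations are ignored.

## 5 Consequences for practical implementation

The usual approach to a continuous problem is to refine a grid. Let $\bar\theta_j(G)$ be the sharp upper bound for the version of $P_B$ in which each treatment is uniform on $2^j$ points.

**Proposition 2 (Dyadic approximation).** *Under Assumption 1, the numbers $\bar\theta_j(G)$ are rational, computable, and nondecreasing in $j$. They converge to $\bar\theta_B(G)$. However, for $c<2/\pi$ there is no computable function $j(G)$ such that $\bar\theta_{j(G)}(G)\ge\bar\theta_B(G)-c$ for all $G$.*

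Dyadic approximation is thus consistent, but it has no valid stopping rule. It also approaches the sharp bound from the inside, so its value need not be a valid bound for the continuous model.

Theorem 2 has a constructive use as well. Every upper bound on the quantum value of a game is a valid causal bound at $P_N$. In particular, the semidefinite programs of Navascués, Pironio & Acín (2008) apply.

**Running example (2).** The first level of that hierarchy already gives the sharp value $(2+\sqrt2)/4$. Theorem 3 allows such successes on particular queries. It rules out a method that succeeds on all of them. △

## 6 Conclusion

With two continuous treatments and independent unobservables, computing sharp causal bounds includes the problem of computing quantum values. Hence there is no general algorithm for approximating such bounds. Adding one measurement of the unobservables also rules out a computable list of polynomial inequalities that detects all large violations.

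The impossibility results let the finite supports grow. They do not cover a single continuous treatment, response functions with a known modulus of continuity, or monotone first stages. A procedure with guaranteed accuracy must restrict the model, the data, or the target in some way.

## References

Balke, A. & Pearl, J. (1997), 'Bounds on treatment effects from studies with imperfect compliance', *Journal of the American Statistical Association* **92**, 1171–1176.

Bogachev, V. I. (2007), *Measure Theory*, Vol. 2, Springer.

Boushehrian, A., Badri, M. R., Akbari, S. & Kiyavash, N. (2026), 'Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models', arXiv:2604.12802.

Bowen, L., Chapman, M., Lubotzky, A. & Vidick, T. (2024), 'The Aldous–Lyons conjecture I: Subgroup tests', arXiv:2408.00110.

Chaves, R. et al. (2018), 'Quantum violation of an instrumental test', *Nature Physics* **14**, 291–296.

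Connes, A. & Weiss, B. (1980), 'Property T and asymptotically invariant sequences', *Israel Journal of Mathematics* **37**, 209–210.

Costa, B. N. & Gunsilius, F. F. (2026), 'Partial identification with entropy regularized optimal transport', arXiv:2609.40156.

Dasgupta, T., Pillai, N. S. & Rubin, D. B. (2015), 'Causal inference from $2^K$ factorial designs by using potential outcomes', *Journal of the Royal Statistical Society B* **77**, 727–753.

Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. & Shpitser, I. (2024), 'An automated approach to causal inference in discrete settings', *Journal of the American Statistical Association* **119**, 1778–1793.

Feige, U., Kilian, J. & Naor, M. (1994), 'A minimal model for secure computation', *Proceedings of STOC*.

Gunsilius, F. F. (2018), 'Testability and bounds in continuous instrumental variable models', working paper, Brown University.

Gunsilius, F. F. (2020), 'A path-sampling method to partially identify causal effects in instrumental variable models', arXiv:1910.09502.

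Gunsilius, F. F. (2021), 'Nontestability of instrument validity under continuous treatments', *Biometrika* **108**, 989–995.

Ji, Z., Natarajan, A., Vidick, T., Wright, J. & Yuen, H. (2020), 'MIP\* = RE', arXiv:2001.04383. Short version in *Communications of the ACM* **64**(11), 2021.

Kilbertus, N., Kusner, M. J. & Silva, R. (2020), 'A class of algorithms for general instrumental variable models', *Proceedings of NeurIPS*.

Koopman, B. O. (1931), 'Hamiltonian systems and transformation in Hilbert space', *Proceedings of the National Academy of Sciences* **17**, 315–318.

Li, C. T. (2023), 'Undecidability of network coding, conditional information inequalities, and conditional independence implication', *IEEE Transactions on Information Theory* **69**, 3493–3510.

McKague, M., Mosca, M. & Gisin, N. (2009), 'Simulating quantum systems using real Hilbert spaces', *Physical Review Letters* **102**, 020505.

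Navascués, M., Pironio, S. & Acín, A. (2008), 'A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations', *New Journal of Physics* **10**, 073013.

Navascués, M. & Wolfe, E. (2020), 'The inflation technique completely solves the causal compatibility problem', *Journal of Causal Inference* **8**, 70–91.

Nesterov, Y. (1998), 'Semidefinite relaxation and nonconvex quadratic optimization', *Optimization Methods and Software* **9**, 141–160.

Padh, K., Zeitler, J., Watson, D., Kusner, M., Silva, R. & Kilbertus, N. (2023), 'Stochastic causal programming for bounding treatment effects', *Proceedings of CLeaR*, 142–176.

Pearl, J. (1995), 'On the testability of causal models with latent and instrumental variables', *Proceedings of UAI*, 435–443.

Polson, N., Sokolov, V. & Zantedeschi, D. (2026), 'Bell's inequality, causal bounds, and quantum Bayesian computation: A unified framework', arXiv:2603.28973.

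Rosset, D., Gisin, N. & Wolfe, E. (2018), 'Universal bound on the cardinality of local hidden variables in networks', *Quantum Information and Computation* **18**, 910–926.

Tan, J., Blanchet, J. & Syrgkanis, V. (2024), 'Consistency of neural causal partial identification', *Proceedings of NeurIPS*.

Tsirelson, B. S. (1980), 'Quantum generalizations of Bell's inequality', *Letters in Mathematical Physics* **4**, 93–100.

Yuen, H. (2016), 'A parallel repetition theorem for all entangled games', *Proceedings of ICALP*.

Zhang, J., Tian, J. & Bareinboim, E. (2022), 'Partial counterfactual identification from observational and experimental data', *Proceedings of ICML*.

## A Notation

Lebesgue measure on $[0,1]$ is $\lambda$, and $\operatorname{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

For a query $G$, define a probability distribution on $\mathcal T$ by $\nu((q,s),(r,s'))=4^{-m}\mu(q,r)$. For random tables $\mathbf Y=(Y_t)$ and $\widetilde{\mathbf Y}=(\widetilde Y_t)$, put

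$$
\langle\mathbf Y,\widetilde{\mathbf Y}\rangle_\nu=\sum_t\nu(t)E[Y_t\widetilde Y_t].
$$

Let $\Pi$ keep the selected factorial effects in each block and delete the others. The characters $\chi_a(s)\chi_b(s')$ are orthonormal, so $\Pi$ is an orthogonal projection and

$$
\theta(\mathbf Y)=\|\Pi\mathbf Y\|_\nu^2,\qquad
\big|\theta(\mathbf Y)^{1/2}-\theta(\widetilde{\mathbf Y})^{1/2}\big|\le\|\mathbf Y-\widetilde{\mathbf Y}\|_\nu. \tag{5}
$$

For tables of signs, $\|\mathbf Y-\widetilde{\mathbf Y}\|_\nu^2=4\sum_t\nu(t)P(Y_t\ne\widetilde Y_t)$. In that case $\theta(\mathbf Y)=E\phi(\mathbf Y)$ for a fixed rational-valued function $\phi:\{-1,1\}^{\mathcal T}\to[0,1]$.

We use *maximal coupling* in the following form. Given a variable with law $F$ on $[0,1]$, an independent uniform variable suffices to construct a variable with any law $\widetilde F$ that differs from the first with probability $\operatorname{TV}(F,\widetilde F)$. Adjoining such independent variables to $U$, $U'$, or $V$ preserves Assumption 1.

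## B Proofs omitted from the main text

### B.1 Proof of Theorem 1

One inclusion does not require a normal outcome.

**Lemma 1.** *If all potential treatments are uniform and $EY_t^2=1$, then $\Sigma\in\overline{\mathcal G}$.*

*Proof.* For every $t$, the triple $(X_z,X'_{z'},V)$ has law $\lambda\otimes\lambda\otimes P_V$. Thus $h$ is a unit vector in $L^2(\lambda)\otimes L^2(\lambda\otimes P_V)$. Changing $h$ by $\varepsilon$ in this space changes every $Y_t$ by $\varepsilon$ in $L^2$. By density, it suffices to consider

$$
h(x,x',v)=\sum_{i,j}\Psi_{ij}\,e_i(x)e'_j(x',v),
$$

where $(e_i)$ and $(e'_j)$ are finite orthonormal families and $\|\Psi\|=1$.

The variables $e_i(X_z)$, over all $i$ and $z$, span a finite-dimensional subspace of $L^2(P_U)$. Choose an orthonormal basis $(f_k)$ of it. Let column $i$ of $J_z$ contain the coordinates of $e_i(X_z)$. Since $X_z$ is uniform, these columns are orthonormal, so $J_z$ is an isometry.

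In the same way, the variables $e'_j(X'_{z'},V)$ give isometries $L_{z'}$ relative to an orthonormal family $(f'_l)$ in $L^2(P_{U'}\otimes P_V)$. Then

$$
Y_{(z,z')}=\sum_{k,l}(J_z\Psi L_{z'}^\top)_{kl}\,f_k(U)f'_l(U',V).
$$

By independence, the products $f_kf'_l$ are orthonormal. Hence $E[Y_tY_{\tilde t}]=\langle\Phi_t,\Phi_{\tilde t}\rangle$. □

For the other inclusion, fix $\Psi,J_z,L_{z'}$ and an integer $n$. Let $U=(\xi_1,\dots,\xi_n)$ and $U'=(\xi'_1,\dots,\xi'_n)$ consist of independent standard Gaussian vectors of the appropriate dimensions.

For every $z$, the vector $(J_z^\top\xi_i)_{i\le n}$ is standard Gaussian. Its law is isomorphic modulo null sets to $\lambda$ (Bogachev 2007, Theorem 9.2.2). Fix one isomorphism $\iota$, the same for all $z$, and put

$$
X_z=\iota\big((J_z^\top\xi_i)_{i\le n}\big).
$$

Define $X'_{z'}$ from $(L_{z'}^\top\xi'_i)_{i\le n}$ using an isomorphism $\iota'$. All potential treatments are uniform.

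Write $\iota^{-1}(x)=(x_i)_i$ and $\iota'^{-1}(x')=(x'_i)_i$, and set $\beta(x,x')=(x_i^\top\Psi x'_i)_{i\le n}$. This vector is nonzero almost everywhere, since $\Psi\ne0$. Put $\varphi=\beta/|\beta|$. Let $V$ be standard Gaussian in $\mathbb R^n$, and define

$$
h(x,x',V)=V^\top\varphi(x,x').
$$

As $\varphi$ is a unit vector, this structure generates $P_N$.

The vector $\beta_t=\beta(X_z,X'_{z'})$ has coordinates $\xi_i^\top\Phi_t\xi'_i$. These are independent and identically distributed across $i$, jointly in $t$, and

$$
E[(\xi_i^\top\Phi_t\xi'_i)(\xi_i^\top\Phi_{\tilde t}\xi'_i)]=\langle\Phi_t,\Phi_{\tilde t}\rangle.
$$

Moreover, $\|\Phi_t\|=1$. The law of large numbers and bounded convergence give

$$
E[Y_tY_{\tilde t}]=E\frac{\beta_t^\top\beta_{\tilde t}}{|\beta_t|\,|\beta_{\tilde t}|}\longrightarrow\langle\Phi_t,\Phi_{\tilde t}\rangle\qquad(n\to\infty).
$$

Finally, choose a polynomial map $\widetilde\varphi$ within $\varepsilon$ of $\varphi$ in $L^2(\lambda^2)$. Replace $\varphi$ by the unit vector $(\widetilde\varphi,\varepsilon)/|(\widetilde\varphi,\varepsilon)|$, and give $V$ one more Gaussian coordinate. The new $h$ is smooth in $(x,x')$ and still generates $P_N$. Normalizing a vector at most doubles its distance from a given unit vector, so each $Y_t$ moves by at most $2\sqrt2\,\varepsilon$ in $L^2$. □

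### B.2 Proof of Theorem 2

The array $p$ is a linear function of $\Sigma$, and $\overline{\mathcal G}$ is compact. By Theorem 1, it suffices to prove the following lemma.

**Lemma 2.** *The image of $\mathcal G$ under $\Sigma\mapsto p$ is the set of quantum correlations.*

*Proof.* Given an element of $\mathcal G$, define

$$
\widehat J^q_a=2^{-m}\sum_s\chi_a(s)J_{(q,s)},\qquad
\widehat L^r_b=2^{-m}\sum_{s'}\chi_b(s')L_{(r,s')}.
$$

Then

$$
p(a,b\mid q,r)=\|\widehat J^q_a\Psi(\widehat L^r_b)^\top\|^2. \tag{6}
$$

Put $E^q_a=(\widehat J^q_a)^\top\widehat J^q_a$ and $F^r_b=(\widehat L^r_b)^\top\widehat L^r_b$. Since $\sum_a\chi_a(s)\chi_a(\tilde s)=2^m\mathbb 1\{s=\tilde s\}$,

$$
\sum_aE^q_a=2^{-m}\sum_sJ_{(q,s)}^\top J_{(q,s)}=I,
$$

and likewise $\sum_bF^r_b=I$. If $\psi$ is the tensor with coordinates $\Psi_{ij}$, then for all real or complex matrices of the appropriate sizes,

$$
\langle\psi,(E\otimes F)\psi\rangle=\operatorname{tr}(\Psi^*E\Psi F^\top). \tag{7}
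$$

Thus (6) is a quantum correlation.

Conversely, take a quantum correlation. By (7), it equals $\|A^q_a\Psi B^r_b\|^2$, where $A^q_a=(E^q_a)^{1/2}$ and $B^r_b=((F^r_b)^\top)^{1/2}$. Apply to these matrices and to $\Psi$ the map

$$
R+iS\longmapsto\begin{pmatrix}R&-S\\S&R\end{pmatrix}.
$$

It preserves sums and products, turns adjoints into transposes, and doubles squared norms. After dividing the image of $\Psi$ by $\sqrt2$, we may therefore assume that all matrices are real and $\|\Psi\|=1$. The $A^q_a,B^r_b$ are then symmetric, with $\sum_a(A^q_a)^2=I$ and $\sum_b(B^r_b)^2=I$.

Form $J_{(q,s)}$ by stacking the blocks $\chi_a(s)A^q_a$ vertically over $a$. This is an isometry. Its Fourier coefficient $\widehat J^q_a$ contains $A^q_a$ in block $a$ and zeros elsewhere. Form $L_{(r,s')}$ from the $B^r_b$ in the same way. Equation (6) then gives the required array. □

### B.3 Proof of Theorem 3

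The values of $\bar\theta_N(G_M)$ follow from Theorem 2 and Fact 1. Lemmas 1 and 2 also give $\bar\theta_B(G)\le\operatorname{val}(G)$.

Suppose that $M$ halts. Choose a structure generating $P_N$ with $\theta(\mathbf Y)\ge1-\varepsilon$, so that $\|(I-\Pi)\mathbf Y\|_\nu\le\sqrt\varepsilon$. Replacing $h$ by its sign generates $P_B$. The resulting table $\mathbf S$ satisfies

$$
\sqrt{2/\pi}=\langle\mathbf S,\mathbf Y\rangle_\nu
=\langle\Pi\mathbf S,\Pi\mathbf Y\rangle_\nu+\langle\mathbf S,(I-\Pi)\mathbf Y\rangle_\nu
\le\theta(\mathbf S)^{1/2}+\sqrt\varepsilon.
$$

Hence $\bar\theta_B(G_M)\ge2/\pi$.

For (a), choose $\gamma<1-2c$ in the normal case and $\gamma<2/\pi-2c$ in the binary case. Comparing the output on $G_M$ with a fixed rational threshold would decide whether $M$ halts.

For (b), we may take $\gamma\in(0,1)$ rational. If the claim failed, the algorithm would print a number below $1$ on $G_M$ exactly when $M$ does not halt. The nonhalting machines would then be recursively enumerable, which is false. □

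### B.4 Proof of Proposition 1

Choose a version of $P(Y=1\mid X=x,X'=x')$ that is everywhere within $\eta$ of $1/2$. Start with a structure generating either $P$ or $P_B$, and regard the other law as the target.

Use maximal coupling to give every potential treatment its target law. Next, for each $(x,x')$, randomly flip $h(x,x',V)$ with the least probability needed to give it the target law. The resulting structure generates the target conditional law of $(X,X',Y)$ given $T$.

For each $t$, each of the two treatments changes with probability at most $\eta$. At the original treatments, the outcome is flipped with probability at most $\eta$. Thus $P(Y_t\ne\widetilde Y_t)\le3\eta$. Apply (5) and take suprema in both directions. □

### B.5 Proof of Corollary 1

Given $G$, draw $(q,r)\sim\mu$ and two independent uniform cells $C_i=((q,s_i),(r,s'_i))$, $i=0,1$, of that block. Put $C=(C_0,C_1)$ and

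$$
\kappa(C)=\sum_{(a,b)\in\mathcal S_{qr}}\chi_a(s_0)\chi_a(s_1)\chi_b(s'_0)\chi_b(s'_1).
$$

For any random table independent of $C$, expanding the squares in (2) gives $E[\kappa(C)Y_{C_0}Y_{C_1}]=\theta$.

Define an elementary law as follows. Let $D$ be a fair coin independent of $C$, and put $T=C_D$. Let $(X,X',Y)$ be uniform on $[0,1]^2\times\{-1,1\}$, independently of $(C,D)$. Set $W=\kappa(C)Y\mathbb 1\{D=0\}$.

Both values of $D$ occur with every value of $C$. Therefore any structure generating this law satisfies, almost surely,

$$
f(C,0)=C_0,\qquad f(C,1)=C_1,\qquad W=\kappa(C)Y_{C_0}\mathbb 1\{D=0\}.
$$

Since $D$, $C$, and the table are mutually independent, its average effect is $(\theta-E\kappa(C))/2$.

The equations (1) of this structure generate $P_B$ once instrument values that never occur are given uniform treatments. This change does not affect $\theta$. Conversely, every structure generating $P_B$ extends by the displayed equations to one generating this law. The sharp upper bound is therefore $(\bar\theta_B(G)-E\kappa(C))/2$. The second term is computable, so Theorem 3(a) applies. □

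### B.6 Proof of Proposition 2

With $2^j$ treatment levels, each of $g(\cdot,U)$, $g'(\cdot,U')$, and $h(\cdot,\cdot,V)$ ranges over a finite set of functions. The observed law restricts the distribution of each to a rational polytope. The target is a rational trilinear function of these three distributions. Its maximum is attained at a triple of vertices, so it is rational and computable.

Splitting each level with an independent coin gives $\bar\theta_j\le\bar\theta_{j+1}$. Spreading each level uniformly over a dyadic interval gives $\bar\theta_j\le\bar\theta_B$.

Now take a structure generating $P_B$. Under $\lambda^2\otimes P_V$, let $\bar h_j$ be the conditional expectation of $h$ given $V$ and the two dyadic cells of order $j$. Let $h_j$ be its sign, with ties resolved as $+1$. Martingale convergence gives

$$
P(h_j\ne h)\le E|\bar h_j-h|\longrightarrow0.
$$

Every triple $(X_z,X'_{z'},V)$ has law $\lambda^2\otimes P_V$, so (5) shows that the corresponding targets converge.

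The function $h_j$ uses only the cell indices, which are uniform. Multiplying it by an independent fair sign, adjoined to $V$, restores the required outcome law and leaves $\theta$ unchanged. Hence $\bar\theta_j\to\bar\theta_B$.

Finally, choose $\gamma<2/\pi-c$. A function $j(G)$ as in the statement would satisfy $\bar\theta_{j(G_M)}(G_M)>\gamma$ exactly when $M$ halts. It therefore cannot be computable. □

### B.7 Proof of Theorem 4

Use $G_M$ with $\gamma=10^{-4}$, and let $W$ take values in $\{-1,1\}^{\mathcal T}$. Let $\Omega_M$ be the rational polytope of laws $\omega$ on this set with $E_\omega\phi\ge0.63$. For each such law, define $\pi_\omega$ by drawing $T\sim\nu$ and $W\sim\omega$ independently and setting $Y=W_T$.

**Lemma 3.** *If $M$ halts, then $P_{\pi_\omega}\in\mathcal M$ for some $\omega\in\Omega_M$.*

*Proof.* Since $2/\pi>0.63$, Theorem 3 and Section B.6 give a structure with finitely many treatment levels, rational response probabilities, and $\theta\ge0.63$. Denote its functions by $g_0,g'_0,h_0$ and its unobservables by $U_0,U'_0,V_0$. We may take $U_0$ and $U'_0$ uniform on $\{1,\dots,n\}$. Let $\omega$ be the law of its table of potential outcomes.

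We build a new structure. Let $U$ and $U'$ contain independent uniform permutations $\sigma,\sigma'$ of $\{1,\dots,n\}$. For every $z$, the word

$$
\big(g_0(z,\sigma(1)),\dots,g_0(z,\sigma(n))\big)
$$

is uniform on the words that use all treatment levels equally often. Assign these words to subintervals of equal length that partition $[0,1]$. Using further independent randomness in $U$, let $X_z$ be uniform on the interval of its word. Define $X'_{z'}$ similarly. All potential treatments are uniform.

Let $V=(i,i',V_0)$, where the indices $i,i'$ are independent and uniform on $\{1,\dots,n\}$. The new outcome function reads letter $i$ of the first word and letter $i'$ of the second, and applies $h_0$. Thus

$$
Y_{(z,z')}=h_0\big(g_0(z,\sigma(i)),\,g'_0(z',\sigma'(i')),\,V_0\big).
$$

Let $W=(Y_t)_t$, which is a function of $(U,U',V)$.

Given $(U,U')$, the triple $(\sigma(i),\sigma'(i'),V_0)$ has the law of the original unobservables. Hence $W$ has law $\omega$ and is independent of $(U,U')$. With $T\sim\nu$, the observed law is exactly $P_{\pi_\omega}$. □

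**Lemma 4.** *If $M$ does not halt, then $\delta(\pi_\omega)\ge1/50$ for every $\omega\in\Omega_M$.*

*Proof.* Put $\varepsilon=1/50$, and suppose that a law in $\mathcal M$ is within $\varepsilon$ of $P_{\pi_\omega}$. Keep its structure and change the law of $T$ to $\nu$. The resulting law is within $2\varepsilon$ of $P_{\pi_\omega}$. In particular,

$$
P(Y_T\ne W_T)\le2\varepsilon,\qquad\theta(W)=E\phi(W)\ge0.63-2\varepsilon=0.59.
$$

Moreover, the $\nu$-average of the total variation distance between the law of $X_z$ and $\lambda$ is at most $2\varepsilon$. The same holds for $X'_{z'}$.

Make all potential treatments uniform by maximal coupling, keeping $h$. The resulting table satisfies $P(\widetilde Y_T\ne W_T)\le6\varepsilon$. Since $T$ is independent of both tables, $\|\widetilde{\mathbf Y}-W\|_\nu^2\le24\varepsilon=0.48$.

Lemmas 1 and 2 give $\theta(\widetilde{\mathbf Y})\le\operatorname{val}(G_M)\le10^{-4}$. By (5),

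$$
0.76<\sqrt{0.59}\le0.01+\sqrt{0.48}<0.71,
$$

a contradiction. □

For part (a), choose a rational $\zeta>0$ with $2c+2\zeta<1/50$. If $\Omega_M$ is empty, then $M$ does not halt, by Lemma 3. Otherwise, compute a finite set of strictly positive rational probability vectors within Hausdorff distance $\zeta$, in total variation, of the rational polytope $\{\pi_\omega:\omega\in\Omega_M\}$.

The function $\delta$ is 1-Lipschitz. Its minimum over this finite set is at most $\zeta$ if $M$ halts, and at least $1/50-\zeta$ otherwise. Computing its values to within $c$ would decide whether $M$ halts.

For part (b), suppose that every $\pi$ with $\delta(\pi)\ge1/50$ violates some listed inequality. Given $M$, run the listing algorithm. After each new inequality, decide whether some $\pi_\omega$ with $\omega\in\Omega_M$ satisfies all those printed so far. This is decidable by Tarski's theorem on real closed fields.

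If $M$ halts, the answer is always yes, by Lemma 3. If $M$ does not halt, Lemma 4 shows that the open sets $\{\omega:f(\pi_\omega)<0\}$ cover the compact set $\Omega_M$, so the answer is eventually no. The nonhalting machines would again be recursively enumerable, a contradiction. □
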